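# Generalization of Randomized Coordinate Descent for Pairwise Learning: A Sharp Threshold in the Regularity of the Hessian

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized coordinate descent (RCD) converges with step sizes up to $1/\widetilde L$, where $\widetilde L$ is the coordinate-wise smoothness. Its generalization bounds for pairwise learning require the smaller step size $1/L$, where $L$ is the global smoothness. We determine how much regularity is needed to remove this restriction. Suppose the losses are convex and their Hessians are $\alpha$-Hölder continuous. For $\alpha>1/2$, every step size up to $1/\widetilde L$ gives excess risk $O(1/\sqrt n)$, where $n$ is the sample size. For $\alpha<1/2$ and every step size in $(2/L,1/\widetilde L]$, we construct a problem on which no number of iterations gives a polynomial rate. Matching upper and lower bounds show that the dimension-free rate in this regime is $(\log n)^{-1/((1-\alpha)(1-2\alpha))+o(1)}$.

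## Introduction

In ranking, metric learning and AUC maximization, the loss depends on two examples. RCD minimizes the resulting empirical risk by updating one of the $d$ coordinates at a time. We call $d$ such updates an epoch.

Wu, Hu and Lei (2025) proved that early-stopped RCD has excess risk $O(1/\sqrt n)$ on smooth convex pairwise problems, and $O(1/n)$ under low noise. They assume a step size $\eta\le1/L$. At this step size, an epoch has about the same convergence guarantee as one step of gradient descent. The computational advantage of RCD comes from taking $\eta=1/\widetilde L$, which can be $d$ times larger (Nesterov 2012). We ask how far their bounds extend into this range.

Table 1 gives the answer in terms of the Hölder exponent $\alpha$ of the Hessian. For $\alpha<1/2$, we write
$$\beta=\frac1{(1-\alpha)(1-2\alpha)}.$$

| Reference | Step size | Hessian | Noise | Epochs | Excess risk |
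|---|---|---|---|---|---|
| Wu et al. | $\eta\le1/L$ | any | any | $\sqrt n$ | $O(1/\sqrt n)$ |
| Wu et al. | $\eta\le1/L$ | any | low | $n$ | $O(1/n)$ |
| Theorem 3 | $\eta\le1/\widetilde L$ | $\alpha>1/2$ | any | $\sqrt n$ | $O(1/\sqrt n)$ |
| Theorem 3 | $\eta\le1/\widetilde L$ | $\alpha>1/2$ | low | $n$ | $\le n^{-1+o(1)}$ |
| Theorem 4 | $\eta\le1/\widetilde L$ | $\alpha=1/2$ | any | $n^c$ | $O(n^{-c})$ |
| Theorem 4 | $\eta\le1/\widetilde L$ | $\alpha<1/2$ | any | $n^{1/4}$ | $\le(\log n)^{-\beta+o(1)}$ |
| Theorem 5 | $2/L<\eta\le1/\widetilde L$ | $\alpha<1/2$ | low | all | $\ge(\log n)^{-\beta-o(1)}$ |

*Table 1: Bounds in expectation. Low noise means $F(w^*)=O(1/n)$. Our results also assume Lipschitz losses.*

We make two contributions.

1. For $\alpha>1/2$, we prove that RCD satisfies the stability bound of gradient descent up to a factor $1+o(1)$, at every step size up to $1/\widetilde L$. This covers ranking and AUC maximization with the logistic loss.

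2. We show by an example that the exponent $1/2$ cannot be lowered, and we find the exact logarithmic exponent of the excess risk below it.

The threshold has a simple explanation. During epoch $k$ the iterate moves by roughly $1/k$, so the Hessian changes by roughly $k^{-\alpha}$. In a suitable moving norm, two runs separate at a rate given by the *square* of this change. The series $\sum_k k^{-2\alpha}$ converges exactly when $\alpha>1/2$.

## Related Work

**Stability of RCD.** The stability approach of Bousquet and Elisseeff (2002) was developed for stochastic gradient methods by Hardt, Recht and Singer (2016), Lei and Ying (2020), and Lei, Liu and Ying (2021). The closest work to ours is Wu, Hu and Lei (2025).

For pointwise learning, Wang, Wu and Lei (2021) state bounds for all $\eta\le2/\widetilde L$. Their proof uses nonexpansiveness of a single coordinate update (Lemma A.1 of the arXiv version), which fails in general. For $(w_1+w_2)^2/2$ and $\eta=1$, updating the first coordinate fixes the origin and maps $(0,1)$ to $(-1,1)$. Boudou et al. (2026) also observe that coordinate updates retain co-coercivity only in expectation. We know of no published dimension-free generalization bound for RCD that exploits continuity of the Hessian.

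**Instability and Overfitting.** Attia and Koren (2021) showed that a changing Hessian makes Nesterov's method exponentially unstable, although it is polynomially stable on quadratics. Our example also relies on a changing Hessian, but the changes must be small. We turn instability into test error with two known devices. One is a family of coordinates that the training examples leave unpenalized (Shalev-Shwartz et al. 2010; Amir, Koren and Livni 2021). The other is to encode the sample in the iterate (Schliserman, Sherman and Koren 2024; Livni 2024).

Our moving norm combines the usual convergence potential of RCD (Nesterov 2012; Lu and Xiao 2015) with the Lyapunov approach to slowly varying systems (Desoer 1970).

## Preliminaries

Let $S=(z_1,\dots,z_n)$ be an i.i.d. sample and let $f(w;z,z')$ be a loss on $w\in\mathbb R^d$. The population and empirical risks are
$$F(w)=\mathbb E f(w;z,z'),\qquad F_S(w)=\frac1{n(n-1)}\sum_{i\ne j}f(w;z_i,z_j).$$

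**Definition 1** (RCD). Given $w_0$ and $\eta>0$, draw $j_t$ independently and uniformly from $[d]$, and set
$$w_{t+1}=w_t-\eta\nabla_{j_t}F_S(w_t)e_{j_t}.$$

**Definition 2** (On-average argument stability). Let $S_i$ be $S$ with $z_i$ replaced by an independent copy $z_i'$. Let $w_t^{(i)}$ be the run on $S_i$ with the same coordinates $j_t$. For $p=1,2$, put
$$\mathrm{stab}_p(T)=\Big(\frac1n\sum_{i=1}^n\mathbb E\|w_T-w_T^{(i)}\|^p\Big)^{1/p}.$$

The following assumptions are imposed for all $z,z'$.

**Assumption 1.** The loss is nonnegative, convex and twice continuously differentiable, with $\|\nabla f\|\le G$ and $f(w_0;z,z')\le B$. The risk $F$ has a minimizer $w^*$ with $\|w_0-w^*\|\le D$.

**Assumption 2.** We have $\nabla^2f\preceq LI$, and every diagonal entry of $\nabla^2f$ is at most $\widetilde L$.

**Assumption 3.** For some $\alpha\in(0,1)$, in operator norm,
$$\|\nabla^2f(w;z,z')-\nabla^2f(v;z,z')\|\le M\|w-v\|^\alpha.$$

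**Example 1.** With linear scores and bounded features, the logistic ranking and AUC losses have bounded Lipschitz Hessians. They satisfy Assumption 3 for every $\alpha<1$.

The parameters $\alpha,\eta,G,B,D,L,\widetilde L,M$ are fixed. Constants $c,C>0$ and asymptotic notation may depend on them, but not on $n$, $d$ or the particular problem. Put $\bar D^2=D^2+2\eta B$.

**Lemma 1** (Wu, Hu and Lei 2025, Lemma 1(a) and (b) with $\gamma=L$). *Under Assumptions 1 and 2,*
$$\mathbb E[F(w_T)-F_S(w_T)]\le\min\big\{2G\,\mathrm{stab}_1(T),\ \mathbb EF_S(w_T)+4L\,\mathrm{stab}_2(T)^2\big\}.$$

**Lemma 2.** *Under Assumptions 1 and 2, if $\eta\le1/\widetilde L$ and $T=\tau d$, then*
$$\|w_{t+1}-w_t\|^2\le2\eta\big(F_S(w_t)-F_S(w_{t+1})\big),\tag{1}$$
$$\mathbb EF_S(w_T)\le\frac1T\sum_{t<T}\mathbb EF_S(w_t)\le F(w^*)+\frac{\bar D^2}{2\eta\tau}.\tag{2}$$
*The same holds for RCD run on $F$, with $F$ in place of $F_S$.*

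Lemma 2 is standard. Coordinate-wise smoothness gives (1). Expanding $\mathbb E\|w_{t+1}-w^*\|^2$, applying convexity and (1), and summing gives (2).

## Main Results

In the upper bounds, $T=\tau d$ for an integer number of epochs $\tau$.

### Generalization for the Case $\alpha>1/2$

**Theorem 3.** *Suppose Assumptions 1–3 hold with $\alpha>1/2$, and $\eta\le1/\widetilde L$. If $\tau\to\infty$ and $\tau=O(\sqrt n)$, then*
$$\mathrm{stab}_1(T)\le(1+o(1))\frac{4G\eta\tau}n.\tag{3}$$
*For $\tau=\lceil\bar D\sqrt n/(4G\eta)\rceil$,*
$$\mathbb E[F(w_T)-F(w^*)]\le(4+o(1))\frac{G\bar D}{\sqrt n}.\tag{4}$$
*If $F(w^*)=O(1/n)$, then $\tau=n$ gives excess risk at most $n^{-1+o(1)}$.*

**Remark 1.** The leading term of (3) is the usual bound for $\tau$ nonexpansive gradient steps. Here it holds even when gradient descent with step size $\eta$ diverges. If $B/\widetilde L\le D^2$, moving from $\eta=1/L$ to $\eta=1/\widetilde L$ saves a factor of order $L/\widetilde L$ in iterations and changes the leading term of (4) by at most $\sqrt3$. This comparison is asymptotic, and our bounds on the $o(1)$ terms deteriorate rapidly with $\eta L$.

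### Generalization for the Case $\alpha\le1/2$

**Theorem 4.** *Suppose Assumptions 1–3 hold and $\eta\le1/\widetilde L$.*

*(a) If $\alpha=1/2$, there is $c>0$ such that $\tau=\lceil n^c\rceil$ gives excess risk $O(n^{-c})$.*

*(b) If $\alpha<1/2$, then $\tau=\lceil n^{1/4}\rceil$ gives*
$$\mathbb E[F(w_T)-F(w^*)]\le C\Big(\frac{(\log\log n)^\alpha}{\log n}\Big)^\beta.$$

Our main example matches part (b) up to powers of $\log\log n$.

**Theorem 5.** *Fix $\alpha\in(0,1/2)$ and $\eta,L,\widetilde L>0$ with $2/L<\eta\le1/\widetilde L$. There are constants $G,B,D,M$ with the following property. For every large $n$, some problem satisfies Assumptions 1–3, has $d=O(8^n)$ and $F(w^*)=O(n^{-2})$, and obeys*
$$\inf_{T\ge0}\ \mathbb E[F(w_T)-F(w^*)]\ge(\log n)^{-\beta}(\log\log n)^{-C}.\tag{5}$$
*The same lower bound holds for $\mathrm{stab}_2(T)^2$ whenever $T\ge d(\log n\log\log n)^{1/(1-2\alpha)}$.*

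**Remark 2.** The example has low noise, so it rules out extending either convex rate of Wu, Hu and Lei to this class. It exists however small $\eta\widetilde L$ is. Its pairwise loss is the average of two pointwise losses, so the result also applies to pointwise learning.

**Remark 3.** The condition $\eta>2/L$ is necessary. The expected squared distance after one coupled RCD step is a convex combination of the current squared distance and the squared distance after a full gradient step. For $\eta\le2/L$ the full step is nonexpansive, and the usual stability argument needs no Assumption 3.

Theorems 3 and 4 are proved in Appendix C, and Theorem 5 in Appendix D.

## Conclusion

For step sizes above $2/L$, the dimension-free generalization of RCD changes at Hölder exponent $1/2$. Above this exponent, the rate $1/\sqrt n$ survives. Below it, the best worst-case rate is $(\log n)^{-\beta+o(1)}$.

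We have not determined the exact polynomial rate at $\alpha=1/2$, nor removed the factor $n^{o(1)}$ under low noise. Our example has exponential dimension, and we do not know whether polynomial dimension suffices.

# Appendix

## A. Definitions and Notation

Replacing $f$ by $\eta f$, we assume $\eta=1$ and hence $\widetilde L\le1$. Let $\mathbb E_t$ denote expectation given the data and $j_0,\dots,j_{t-1}$.

We compare $w_t$ with a second run $w_t'$ that uses the same coordinates. Let $\delta_t=w_t-w_t'$, and let $g_t$ be the difference of the two runs' current gradients. For a reference function $\hat F$, define
$$H_t=\int_0^1\nabla^2\hat F(w_t'+s\delta_t)\,ds,\qquad r_t=g_t-H_t\delta_t.$$

**Neighboring runs.** Here $w_t'=w_t^{(i)}$, and $\hat F$ consists of the terms of $F_S$ that do not involve index $i$. Then $n(n-1)r_t$ is a signed sum of $4(n-1)$ gradients, each at a training pair of the corresponding run. As in Wu, Hu and Lei, the bound $\|\nabla f\|^2\le2Lf$ and exchangeability give
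$$\|r_t\|\le\frac{4G}n,\qquad\mathbb E\|r_t\|^2\le\frac{32L}{n^2}\mathbb EF_S(w_t).\tag{6}$$

**Population run.** Here $w_t'$ is RCD on $F$, and $\hat F=F_S$. Thus $r_t=\nabla F_S(w_t')-\nabla F(w_t')$. The point $w_t'$ is independent of $S$, and replacing one example changes $\nabla F_S$ by at most $4G/n$. The Efron–Stein inequality gives $\mathbb E\|r_t\|^2\le8G^2/n$.

In both cases $0\preceq H_t\preceq LI$, and the diagonal entries of $H_t$ are at most $1$. Set $H_s=H_0$ for $s<0$, and define
$$\bar H_t=\frac1d\sum_{s=t-d+1}^tH_s,\qquad\Psi_t=\delta_t^\top(I+2\bar H_{t-1})\delta_t,$$
$$A_t=\frac8d\sum_{s=0}^{t-1}\|H_s-\bar H_s\|^2,\qquad\Lambda=\frac1d\sum_{t<T}\mathbb E\|r_t\|^2.$$
Note that $\|\delta_t\|^2\le\Psi_t\le(1+2L)\|\delta_t\|^2$.

Let $\Delta_t=\|w_{t+1}-w_t\|$. For epoch $k\ge1$, let $\omega_k$ be the diameter of $\{w_{(k-1)d},\dots,w_{kd}\}$, and put
$$Q_k=\sum_{t=(k-1)d}^{kd-1}\Delta_t^2,\qquad X_k=\min\{L^2,M^2\omega_k^{2\alpha}\},\qquad\Sigma=\sum_{k=1}^\tau kQ_k.$$
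Primes denote the same quantities for the second run. We call $\tau$ *admissible* if $\tau=O(\sqrt n)$, or if $\tau\le n$ and $F(w^*)=O(1/n)$.

## B. Necessary Lemmas

### B.1 Expansion in the Moving Norm

**Lemma 6.** *We have*
$$\mathbb E_t\Psi_{t+1}\le\Psi_t+\frac1d\Big(2\|r_t\|\sqrt{\Psi_t}+8\|r_t\|^2+8\|(H_t-\bar H_t)\delta_t\|^2\Big).\tag{7}$$
*Consequently, for $0\le s\le T$,*
$$\sqrt{\mathbb E[e^{-(A_T-A_s)}\Psi_T]}\le\sqrt{\mathbb E\Psi_s}+(\sqrt\tau+\sqrt8)\sqrt\Lambda.\tag{8}$$

*Proof.* We have $\bar H_t\preceq\bar H_{t-1}+H_t/d$, and the diagonal entries of $I+2\bar H_t$ are at most $3$. Put $v=g_t-\bar H_t\delta_t=r_t+(H_t-\bar H_t)\delta_t$. Averaging over the coordinate gives
$$\begin{aligned}d(\mathbb E_t\Psi_{t+1}-\Psi_t)&\le2\delta_t^\top H_t\delta_t-2\langle(I+2\bar H_t)\delta_t,g_t\rangle+3\|g_t\|^2\\&=-2\langle\delta_t,r_t\rangle-\|g_t\|^2+4\langle v,g_t\rangle\\&\le2\|\delta_t\|\|r_t\|+4\|v\|^2.\end{aligned}$$
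This proves (7).

Let $p_t=\mathbb E[e^{-(A_t-A_s)}\Psi_t]$ and $\rho_t^2=\mathbb E\|r_t\|^2$. Since $A_{t+1}$ is known before $j_t$ is drawn, (7) yields
$$p_{t+1}\le p_t+(2\rho_t\sqrt{p_t}+8\rho_t^2)/d\qquad(t\ge s).$$
Hence $y_t=p_t+\frac8d\sum_{l=t}^{T-1}\rho_l^2$ satisfies $\sqrt{y_{t+1}}\le\sqrt{y_t}+\rho_t/d$. Sum over $t$ and use $\sum_t\rho_t/d\le\sqrt{\tau\Lambda}$. ∎

### B.2 Movement Within an Epoch

Lemmas 7 and 8 apply to either run.

**Lemma 7.** *(a) For each $\lambda>0$ there is a constant $\lambda'$ with $\mathbb E_{(k-1)d}\exp(\lambda X_k-\lambda'Q_k^\alpha)\le1$.*

*(b) If $Q=\sum_{l=k}^\tau Q_l$, then $\mathbb E\big(\sum_{l=k}^\tau\omega_l^2\big)^2\le C\sqrt{\mathbb EQ\cdot\mathbb EQ^3}$.*

*Proof.* Let $m_t$ count the steps $s\ge t$ of the same epoch with $j_s=j_t$. Given the history through step $t$, the variable $m_t-1$ is binomial with mean at most $1$. So the conditional second moment of $m_t$ is at most $5$, and its eighth moment is at most $C$.

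Within an epoch, the visits to one coordinate have distinct values of $m_t$. Cauchy–Schwarz and $\sum_l l^{-2}<2$ give
$$\omega_k^2\le\sum_j\Big(\sum_{t:j_t=j}\Delta_t\Big)^2\le2W_k,\qquad W_k=\sum_tm_t^2\Delta_t^2,$$
where $t$ ranges over epoch $k$. Since $W_k\ge Q_k$, we obtain $X_k\le2M^2W_kQ_k^{\alpha-1}$. The right side is read as zero when $Q_k=0$.

Let $\phi(x)=x^{\alpha-1}e^{-\lambda'x^\alpha}$, which is decreasing. Let $q_t$ be the partial sum of $Q_k$ through step $t$. Conditioning on the start of the epoch and omitting steps with $\Delta_t=0$,
$$\mathbb E[W_k\phi(Q_k)]\le5\,\mathbb E\sum_t\Delta_t^2\phi(q_t)\le5\,\mathbb E\int_0^{Q_k}\phi=\frac5{\alpha\lambda'}\mathbb E[1-e^{-\lambda'Q_k^\alpha}].$$
Also $e^{\lambda X_k}\le1+\lambda e^{\lambda L^2}X_k$. Part (a) follows with $\lambda'=10M^2\lambda e^{\lambda L^2}/\alpha$.

For (b), let $t$ range over epochs $k,\dots,\tau$. Hölder's inequality gives
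$$\Big(\sum_tm_t^2\Delta_t^2\Big)^2\le Q^{3/2}\Big(\sum_tm_t^8\Delta_t^2\Big)^{1/2}.$$
Take expectations, using Cauchy–Schwarz and $\mathbb E\sum_tm_t^8\Delta_t^2\le C\,\mathbb EQ$. ∎

### B.3 Decay of the Steps

**Lemma 8.** *For admissible $\tau$ and all $y\ge0$,*
$$\Pr\Big(\Sigma+\max_{t\le T}\|w_t-w^*\|^2>Cy\Big)\le Ce^{-y}.$$

*Proof.* Fix $x\ge1+D$. With probability at least $1-Ce^{-cx^2}$ over $S$,
$$F_S(w)-F_S(w^*)\ge-\frac{x^2}{4\tau}\quad\text{whenever }\|w-w^*\|\le x.\tag{9}$$
Indeed, if $\tau=O(\sqrt n)$, then McDiarmid's inequality and $\mathbb E\|\nabla F_S(w^*)\|^2\le8G^2/n$ give $\tau\|\nabla F_S(w^*)\|\le x/4$ with this probability. Convexity then gives (9).

Under low noise, put $B'=B+GD$, which bounds $f(w^*;z,z')$. Write $F_S$ as an average of means over disjoint pairs (Hoeffding 1963). Jensen's inequality gives
$$\mathbb Ee^{\lfloor n/2\rfloor F_S(w^*)/B'}\le\big(1+2F(w^*)/B'\big)^{n/2}\le C.$$
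Thus $\tau F_S(w^*)\le x^2/4$ with the required probability, which again implies (9). For the population run, (9) is automatic.

Fix $S$ satisfying (9). Put
$$D_t=\|w_t-w^*\|,\qquad U_t=\frac2d\sum_{s<t}\big(F_S(w_s)-F_S(w^*)\big),\qquad\lambda=\frac1{256B}.$$
At a time with $D_t\le x$, let $v=\nabla F_S(w_t)$, $b_j=-2\lambda v_j(w_t-w^*)_j$ and $c_j=2\lambda x|v_j|\ge|b_j|$. Then
$$e^{b_j-8c_j^2}-1\le\begin{cases}b_j-c_j^2,&c_j\le1/2,\\-3/4,&c_j>1/2.\end{cases}$$
The first case uses $e^{b-b^2}\le1+b$ and $e^{-7c^2}\le1-2c^2$ for $|b|\le c\le1/2$. The second uses $c-8c^2\le-3/2$.

Over any set of coordinates, $\sum b_j\le(\sum c_j^2)^{1/2}$, and so $\sum(b_j-c_j^2)\le1/4$. Distinguishing whether some $c_j$ exceeds $1/2$, we get
$$\sum_j(e^{b_j-8c_j^2}-1)\le\max\Big\{\sum_jb_j,-\frac12\Big\}\le-2\lambda\big(F_S(w_t)-F_S(w^*)\big).$$
The last step uses convexity and $F_S(w_t)\le B$.

Let $\sigma$ be the first time that $D_t>x$, capped at $T$. Since $\lambda(D_{t+1}^2-D_t^2)=b_{j_t}+\lambda\Delta_t^2$, the process
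$$\exp\Big(\lambda\Big[D_t^2+U_t-(1+32\lambda x^2)\sum_{s<t}\Delta_s^2\Big]\Big)$$
stopped at $\sigma$ is a supermartingale. By (1), $\sum_s\Delta_s^2\le2B$. Markov's inequality therefore shows that $D_\sigma^2+U_\sigma\le x^2/2$ except with probability $Ce^{-\lambda x^2/4}$.

By (9), $U_\sigma\ge-x^2/2$. On the good event, it follows that $D_\sigma\le x$, so $\sigma=T$ and $U_T\le x^2/2$. Summation by parts in (1), followed by (9), gives
$$\Sigma\le\sum_{t<T}(1+t/d)\Delta_t^2\le2B+\frac2d\sum_{t<T}\big(F_S(w_t)-F_S(w_T)\big)\le2B+x^2.\qquad∎$$

### B.4 Variation of the Hessian

For $0\le k<\tau$, let $\Gamma_k=\sum_{l=\max\{k,1\}}^\tau l^{-\alpha/(1-\alpha)}$.

**Lemma 9.** *For admissible $\tau$, $\varepsilon>0$ and $y\ge0$,*
$$\Pr\big(A_T-A_{kd}>C_\varepsilon\Gamma_k^{1-\alpha}y^\alpha+\varepsilon y\big)\le Ce^{-y},\tag{10}$$
*where $C$ does not depend on $\varepsilon$. Moreover,*
$$\mathbb Ee^{A_T-A_{kd}}\le(1+\varepsilon)e^{C_\varepsilon\Gamma_k}.\tag{11}$$

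*Proof.* For two times $s,t$ in epoch $l$, including its endpoints, $\|H_t-H_s\|^2\le X_l+X_l'$. Each averaging window meets at most two epochs. Hence
$$A_T-A_{kd}\le32\sum_{l=\max\{k,1\}}^\tau(X_l+X_l').$$
Iterating Lemma 7(a) with $\lambda=64/\varepsilon$ shows that $32\sum_lX_l\le C_\varepsilon\sum_lQ_l^\alpha+\varepsilon y/2$, except with probability $e^{-y}$. Hölder's inequality gives $\sum_lQ_l^\alpha\le\Sigma^\alpha\Gamma_k^{1-\alpha}$. Applying these facts and Lemma 8 to both runs proves (10).

By Young's inequality, the threshold in (10) is at most $C_\varepsilon'\Gamma_k+2\varepsilon y$. For $\varepsilon\le1/4$, integrating the tail gives $\mathbb Ee^{A_T-A_{kd}}\le(1+4C\varepsilon)e^{C_\varepsilon'\Gamma_k}$. Rescaling $\varepsilon$ proves (11). ∎

## C. Proofs of the Upper Bounds

### C.1 Proof of Theorem 3

Use neighboring runs. By (6), $\Lambda\le16G^2\tau/n^2$. Since $A_{kd}\le8L^2k$, applying (8) to the first $k$ epochs gives $\sqrt{\mathbb E\Psi_{kd}}\le C_k/n$. Cauchy–Schwarz, (8) with $s=kd$, and (11) now yield
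$$\mathbb E\|\delta_T\|\le\sqrt{(1+\varepsilon)e^{C_\varepsilon\Gamma_k}}\ \frac{C_k+4G(\tau+\sqrt{8\tau})}n.\tag{12}$$
For $\alpha>1/2$, we have $\Gamma_k\to0$ as $k\to\infty$, uniformly in $\tau$. Choose $\varepsilon$ small, then $k$ large, and let $\tau\to\infty$. This proves (3). By Lemmas 1 and 2, the excess risk is at most $(1+o(1))8G^2\tau/n+\bar D^2/(2\tau)$, which gives (4).

Now suppose $F(w^*)=O(1/n)$ and $\tau=n$. By (2) and (6), $\Lambda=O(n^{-2})$. So (8) gives $\mathbb E[e^{-A_T}\Psi_T]=O(1/n)$. Fix $\varepsilon>0$. Applying (10) with $\varepsilon/4$ and $y=2\log n$ shows that $\Pr(A_T>\varepsilon\log n)=O(n^{-2})$ for large $n$. Lemma 8 gives $\mathbb E\Psi_T^2\le C$. Therefore
$$\mathbb E\Psi_T\le n^\varepsilon\,\mathbb E[e^{-A_T}\Psi_T]+C\sqrt{\Pr(A_T>\varepsilon\log n)}=O(n^{\varepsilon-1}).$$
Since $\mathbb EF_S(w_T)=O(1/n)$, the second bound of Lemma 1 finishes the proof. ∎

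### C.2 Proof of Theorem 4

For $\alpha=1/2$, we have $\Gamma_0\le1+\log\tau$. Thus (12) with $k=0$ gives $\mathrm{stab}_1(T)\le C\tau^p/n$ for all $\tau\le2\sqrt n$ and some constant $p\ge1$. Part (a) follows from Lemmas 1 and 2 with $c=1/(p+1)$.

For part (b), compare with the population run, so that $\Lambda\le8G^2\tau/n$.

**Early epochs.** Put $y=2\beta\log\log n$ and $k=\lfloor c(y^{-\alpha}\log n)^{1/(1-2\alpha)}\rfloor$. For a horizon of $k$ epochs, $\Gamma_0^{1-\alpha}\le Ck^{1-2\alpha}$. If $c$ is small, (10) gives $\Pr(A_{kd}>\frac12\log n)\le Ce^{-y}$. Splitting on this event as in C.1,
$$\mathbb E\Psi_{kd}\le Ck^2/\sqrt n+C(\log n)^{-\beta}.\tag{13}$$

**A second bound on the expansion.** For $s\le t$, put $\omega=\max\{\|w_t-w_s\|,\|w_t'-w_s'\|\}$. We claim that
$$\|(H_t-H_s)\delta_t\|\le6M\|\delta_t\|^\alpha\omega.\tag{14}$$
If $\|\delta_t\|\le\omega$, this follows from $\|H_t-H_s\|\le M\omega^\alpha$. Otherwise, let $H$ and $H'$ be the averages of $\nabla^2F_S$ over the segments $[w_s,w_t]$ and $[w_s',w_t']$. Then
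$$(H_t-H_s)\delta_t=(H-H_s)(w_t-w_s)-(H'-H_s)(w_t'-w_s').$$
The convex hull of the four points has diameter at most $3\|\delta_t\|$, so Assumption 3 gives (14).

**Late epochs.** Let $b$ be the supremum of $\mathbb E\Psi_\sigma$ over stopping times $\sigma\in[kd,T]$. It is finite because the steps are bounded. The maximum $\Psi^*=\max_{kd\le t\le T}\Psi_t$ satisfies $\Pr(\Psi^*>x)\le b/x$. Since $2\alpha<1$, it follows that $\mathbb E(\Psi^*)^{2\alpha}\le Cb^{2\alpha}$.

Let $W=\sum_{l=k}^\tau(\omega_l^2+\omega_l'^2)$. Since $\sum_{l=k}^\tau Q_l\le\Sigma/k$, Lemmas 7(b) and 8 give $\mathbb EW^2\le C/k^2$. Summing (7) up to a stopping time and using (14),
$$\begin{aligned}b&\le\mathbb E\Psi_{kd}+2\sqrt{\tau\Lambda b}+8\Lambda+C\,\mathbb E[(\Psi^*)^\alpha W]\\&\le\mathbb E\Psi_{kd}+2\sqrt{\tau\Lambda b}+8\Lambda+Cb^\alpha/k.\end{aligned}$$
Young's inequality gives
$$b\le C\big(\mathbb E\Psi_{kd}+\tau^2/n+k^{-1/(1-\alpha)}\big).$$

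Finally, smoothness implies
$$F(w_T)-F(w^*)\le2\big(F(w_T')-F(w^*)\big)+L\|\delta_T\|^2.$$
By Lemma 2, the expectation of the right side is at most $C/\tau+Lb$. Substituting (13) and the values of $k$ and $\tau$ proves (b). ∎

## D. Proof of the Lower Bound

The example works in four steps. It first records the sample and plants a signal of size $n^{-10}$ in coordinates indexed by that sample. A fast amplifier raises the signal to constant size. A slower amplifier with a wider range raises it further. Finally, a martingale preserves the signal in coordinates that only unseen examples penalize.

Notation in this appendix is local. Matrix variables carry the Frobenius norm, and derivatives carry the operator norm. We keep $\eta=1$, so $L>2$ and $\widetilde L\le1$. Fix $K>2$, $\kappa,\mu\in(0,1/2)$ and an integer $m$ such that
$$K>2(1+2\kappa^2),\qquad K(1+2\kappa^2)+2\mu<L,\qquad K/m+\mu<\widetilde L.\tag{15}$$
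Let $u=m^{-1/2}\mathbf 1\in\mathbb R^m$, and set
$$J=(\log n\log\log n)^{\frac1{1-2\alpha}},\quad R_1=1,\quad R_2=\Big(\frac{J^{1-2\alpha}}{\log^2J}\Big)^{\frac1{2(1-\alpha)}},\quad\epsilon_k=J^{-\alpha}R_k^{\alpha-1}.$$
For large $n$, we have $1\le R_k\le\sqrt J$ and
$$\epsilon_kR_k=o(1),\qquad\epsilon_1^{-2}\log n=o(J),\qquad\epsilon_2^{-2}\log J=o(J).\tag{16}$$

### D.1 The Amplifiers

Fix a smooth $\phi$ with $\phi(s)=s^2/2$ on $[0,1]$, $0\le\phi''\le1$, and $\phi''=0$ on $[2,\infty)$. In any dimension, the function $q(y)=J^2\phi(\|y\|/J)$ is convex and satisfies
$$\|\nabla q\|\le2J,\qquad\nabla^2q\preceq I,\qquad\|\nabla^3q\|\le C/J.$$
It equals $\|y\|^2/2$ for $\|y\|\le J$.

**Lemma 10.** *Let $(R,\epsilon)=(R_k,\epsilon_k)$, $\bar R=(1+2\sqrt m/\mu)R$ and $c_0=8K/\mu$. For large $n$, there is a smooth nonnegative convex function $V_k(x,\Theta)$ of $x\in\mathbb R^m$ and a matrix $\Theta$ with $m$ rows, such that:*

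*(a) For $\|(x,\Theta)\|\le\bar R$, with $\ell=\Theta^\top(u+\epsilon x)$,*
$$V_k=\frac\mu2\|x\|^2+\frac K2\|\ell\|^2\big(1+c_0\epsilon^2\|\Theta\|^2\big).$$

*(b) The remainder $\Pi_k=V_k-\mu q(x)-Kq(\Theta^\top u)$ satisfies $\|\nabla^j\Pi_k\|\le C\epsilon R^{3-j}$ everywhere, for $j=1,2,3$.*

*(c) Changing the sign of one column of $\Theta$ leaves $V_k$ unchanged.*

*The constants do not depend on the number of columns.*

*Proof.* Write $y=(x,\Theta)$, $\nu=1+c_0\epsilon^2\|\Theta\|^2$ and $W=K\|\ell\|^2\nu/2$. Suppose $\|y\|\le2\bar R$, and differentiate along a direction $(v,\Xi)$. We have $1\le\nu\le2$ and
$$\ell''=2\epsilon\Xi^\top v,\qquad\nu''=2c_0\epsilon^2\|\Xi\|^2,\qquad(\nu')^2=o(1)\,\epsilon^2\|\Xi\|^2.$$
With $s=\epsilon\|\ell\|\|\Xi\|$, completing the square in $\ell'$ gives
$$\begin{aligned}W''/K&=\nu\|\ell'\|^2+2\nu'\langle\ell,\ell'\rangle+\nu\langle\ell,\ell''\rangle+\tfrac12\nu''\|\ell\|^2\\&\ge(c_0-o(1))s^2-4s\|v\|\ \ge\ -8\|v\|^2/c_0.\end{aligned}$$
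So $\mu\|x\|^2/2+W$ is convex on this ball.

The difference $p(y)=W-K\|\Theta^\top u\|^2/2$ is a sum of homogeneous polynomials of degrees $l=3,\dots,6$, with multilinear norms $O(\epsilon^{l-2})$. On $\|y\|\le3\bar R$, its derivative of order $j$ is therefore $O(\epsilon R^{3-j})$ for $0\le j\le3$.

Fix a smooth $\chi$ equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. Fix a smooth convex $\psi$ that vanishes on $[0,1]$, has $\psi''>0$ on $(1,4)$, and is affine on $[4,\infty)$. Define $V_k$ through
$$\Pi_k(y)=\chi(\|y\|/\bar R)\,p(y)+C_1\epsilon\bar R^3\psi(\|y\|/\bar R).$$
Properties (a)–(c) follow directly.

Convexity of $V_k$ for $\|y\|\le2\bar R$ follows from the calculation above. For $2\bar R\le\|y\|\le3\bar R$, the last term has Hessian at least $cC_1\epsilon R\,I$, which dominates the cutoff term when $C_1$ is large. Beyond $3\bar R$, every term is convex. Finally, $V_k$ and its gradient vanish at $0$, so $V_k\ge0$. ∎

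### D.2 The Learning Problem

Examples are uniform on $[2n]$. The parameter starts at zero and has three parts:

- driver vectors $a_1,a_1',a_2,a_2'\in\mathbb R^m$;
- a recording vector $h\in\mathbb R^{2n}$;
- signal matrices $P=(P_1,P_2,P_+,P_-)$, each with $m$ rows and with columns indexed by pairs $(Z,l)$, where $Z\subseteq[2n]$ and $l\in[2^n]$.

Thus $d=4m+2n+4m8^n$. Let $P^{(z)}$ collect all columns of $P$ whose index satisfies $z\notin Z$.

Choose a smooth $\vartheta:\mathbb R\to[0,1]$ that equals $1$ on $[\mu n^{-2},2/n]$, is supported in $[\mu n^{-2}/2,3/n]$, and satisfies $|\vartheta^{(j)}|\le Cn^{2j}$ for $j\le3$. Define the vector $\pi(h)$ by
$$\pi_{Z,l}(h)=2^{-n/2}\prod_{j\in Z}\vartheta(h_j)\prod_{j\notin Z}\vartheta(-h_j).$$
Different sets $Z$ give disjoint supports, so the first three derivatives of $\pi$ are $O(n^9)$. With $\gamma=n^{-10}$, put $x_k=a_k-a_k'$ and
$$\Theta_1=P_1+\kappa(P_++P_-)+\gamma u\pi(h)^\top,\qquad\Theta_2=P_2+\kappa(P_+-P_-).$$

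Fix a smooth convex $\zeta$ with $\zeta'=-1$ on $(-\infty,1]$ and $\zeta=0$ on $[2,\infty)$. Let $s_{kj}=(a_k+a_k')_j$ and $b_z=n^{-2}(2ne_z-\mathbf 1)$. Define
$$\Phi(\cdot\,;z)=\sum_{k,j}J\zeta(s_{kj}/J)+\sum_{k=1}^2V_k(x_k,\Theta_k)+\mu q(h-b_z)+\mu q(P^{(z)}),$$
$$f(w;z,z')=\frac{\Phi(Jw;z)+\Phi(Jw;z')}{2J^2}.$$

**Convexity.** The only possible negative curvature comes from the second derivative of $\gamma\pi$. It has size $O(J/n)$, lies in the $h$-block, and vanishes outside the support of $\pi$. On that support, $\mu q(h-b_z)$ has Hessian $\mu I$. Hence $\Phi$ is convex for large $n$.

**Smoothness.** By Lemma 10(b) and (16), up to an error $o(1)$, the Hessian of $\Phi$ is bounded above by that of
$$\frac\mu2\big(\|x_1\|^2+\|x_2\|^2+\|h\|^2+\|P\|^2\big)+\frac K2\sum_k\|\Theta_k^\top u\|^2,$$
where $\gamma$ is set to zero. The linear map $P\mapsto(\Theta_1,\Theta_2)$ has orthogonal rows of squared norm $1+2\kappa^2$. So this Hessian has norm at most $K(1+2\kappa^2)+2\mu$ and diagonal entries at most $K/m+\mu$. Assumption 2 follows from (15).

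**Hölder continuity.** If a function has second derivative bounded by $a$ and third derivative bounded by $b$, its Hessian has Hölder constant at most $2a^{1-\alpha}b^\alpha$. For the terms containing $q$ or $\zeta$, we have $a=O(1)$ and $b=O(1/J)$. For the terms $\Pi_k$, we have $a=O(\epsilon_kR_k)$ and $b=O(\epsilon_k)$. By the chain rule, these bounds include the dependence of $\Theta_1$ on $h$. Each resulting Hölder constant is $O(J^{-\alpha})$. After rescaling, $f$ satisfies Assumption 3 with $M=O(1)$.

**Remaining constants.** We have $\Phi\ge0$, $\|\nabla\Phi\|=O(J)$ and $\Phi(0;z)=O(J)$, so $G$ and $B$ can be taken constant. Also $\mathbb Eb_z=0$ and $\|b_z\|\le2/n$. The point $a_k=a_k'=J\mathbf 1$, $h=0$, $P=0$ therefore minimizes every term of $\mathbb E_z\Phi$. This gives $D=2\sqrt m$ and $F(w^*)=O(n^{-2})$.

From now on we follow $Jw_t$, which is RCD with step size $1$ on $\frac1n\sum_i\Phi(\cdot\,;z_i)$.

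### D.3 Dynamics

Let $Z_S$ be the set of observed values, and let $t_0$ be the first time by which every coordinate of $h$ has been updated. Write
$$g_k=\nabla_\Theta V_k,\qquad N_k=\|\Theta_k\|^2,\qquad\ell_k=\Theta_k^\top(u+\epsilon_kx_k).$$
By convexity and Lemma 10(c), $\langle g_k,\Theta_k\rangle\ge0$. By Lemma 10(c) and the bounded Hessian, each column of $g_k$ has norm at most $C$ times that of the corresponding column of $\Theta_k$.

**Planting the signal.** If $j$ occurs $n_j$ times in $S$, coordinate $j$ of the empirical mean of $b_z$ is $(2n_j-1)/n^2$. Updates move $h_j$ a fraction $\mu$ toward this value. After its first update, $|h_j|\in[\mu n^{-2},2/n]$, and $h_j>0$ exactly when $j\in Z_S$. This description holds by induction, because $\nabla\pi=0$ at all the points just described.

Thus $\pi(h)=0$ before $t_0$. From $t_0$ on, it is the constant unit vector with entries $2^{-n/2}$ at the indices $(Z_S,l)$. Columns with $Z\ne Z_S$ stay zero, so the penalties $q(P^{(z_i)})$ never affect training. At time $t_0$, we have $P=0$, $N_1=\gamma^2$ and $N_2=0$.

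**Drivers.** An update of coordinate $j$ of $a_k$ or $a_k'$ gives
$$x_{kj}^+=x_{kj}\mp\zeta'(s_{kj}/J)-\partial_{x_j}V_k.\tag{17}$$
While $\|x_k\|\le J$, Lemma 10(b) and (16) imply $|x_{kj}^+|\le(1-\mu)|x_{kj}|+2R_k$. By induction, $|x_{kj}|\le2R_k/\mu$ at all times. Hence $\epsilon_k\|x_k\|=o(1)$, and Lemma 10(a) applies whenever $N_k\le R_k^2$.

**Signals.** For a process $X$, let $\mathcal LX=d\,\mathbb E_t[X_{t+1}-X_t]$. This is the sum of its changes over all $d$ possible updates. The gradients with respect to $P_k$ and $P_\pm$ are $g_k$ and $\kappa(g_1\pm g_2)$. For $t\ge t_0$, it follows that $\mathcal L\Theta_k=-(1+2\kappa^2)g_k$ and
$$\mathcal LN_k=\|g_k\|^2-2(1+2\kappa^2)\langle g_k,\Theta_k\rangle+2\kappa^4\big(\|g_1\|^2+\|g_2\|^2\big).\tag{18}$$
If $N_k\le R_k^2$, differentiating Lemma 10(a) gives
$$\|g_k\|=(K+o(1))\|\ell_k\|,\qquad\langle g_k,\Theta_k\rangle=(K+o(1))\|\ell_k\|^2.$$
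By the first inequality in (15), there is then a constant $c_1>0$ with
$$\mathcal LN_k\ge c_1\|\ell_k\|^2+2\kappa^4\big(\|g_1\|^2+\|g_2\|^2\big).\tag{19}$$

**Fluctuations.** Let $\mathcal M_k(t)=N_k(t)-N_k(t_0)-\frac1d\sum_{s=t_0}^{t-1}\mathcal LN_k(s)$ for $t\ge t_0$, and let it be zero earlier. Let $\xi$ be the first time at which one of the following occurs:

1. Some $s_{kj}$ exceeds $J$.
2. Some column of $\Theta_1$ or $\Theta_2$ has norm above $2^{-n/3}$.
3. Some $|\mathcal M_k|$ exceeds $2^{-n/12}$.

Put $T^*=\lfloor dJ/4\rfloor$.

**Lemma 11.** *With probability $1-o(1)$, we have $t_0\le dJ/8$ and $\xi>T^*$.*

*Proof.* A union bound gives $\Pr(t_0>dJ/8)\le Cne^{-J/8}=o(1)$.

We have $\mathcal Ls_{kj}\le2$. By (1), the martingale part of $s_{kj}$ has variance $O(J)$ at all times. Doob's inequality shows that event 1 occurs by $T^*$ with probability $O(1/J)$.

The joint norm of two corresponding columns of $\Theta_1,\Theta_2$ is at most $2^{-n/2}$ at time $t_0$. Each update in that column multiplies it by at most $C$. Event 2 therefore needs at least $cn$ updates in one of the $2^n$ active columns. The number of updates in a column by $T^*$ is binomial with mean at most $mJ$. The probability is at most $2^n(emJ/(cn))^{cn}=o(1)$.

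For $t_0\le t<\xi$, a signal update changes $N_k$ and $\|\ell_k\|^2$ by $O(2^{-2n/3})$. There are $4m2^n$ active signal coordinates, so
$$\sum_{\text{signal updates}}\Big[(N_k^+-N_k)^2+(\|\ell_k^+\|^2-\|\ell_k\|^2)^2\Big]=O(2^{-n/3}).\tag{20}$$
Thus $\mathbb E\mathcal M_k(\xi\wedge T^*)^2=O(J2^{-n/3})$. The probability that event 3 causes $\xi\le T^*$ is $O(J2^{-n/6})$. ∎

### D.4 Growth of the Signal

**Lemma 12.** *There is a constant $c_2>0$ such that $U_k=N_k+c_2\|\ell_k\|^2$ satisfies $N_k\le U_k\le2N_k$, and*
$$\mathcal L\log U_k\ge c_2\epsilon_k^2/4$$
*whenever $t_0\le t<\xi$ and $\gamma^2/2\le N_k\le R_k^2$.*

*Proof.* We omit the index $k$. Since $\|\ell\|^2\le4N$, the first claim holds for $c_2\le1/4$.

By convexity of $\|\ell\|^2$ in $\Theta$, its changes over all signal updates sum to at least
$$-2(1+2\kappa^2)\langle\ell,g^\top(u+\epsilon x)\rangle\ge-C\|\ell\|^2.$$
Use (19), (20) and $\log(1+s)\ge s-s^2$ for $|s|\le1/2$. The signal updates contribute at least
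$$(c_1-Cc_2)\|\ell\|^2/U-O(\gamma^{-4}2^{-n/3})$$
to $\mathcal L\log U$.

Before $\xi$, we have $\zeta'=-1$ in (17). The two updates of driver coordinate $j$ therefore produce values of $\ell$ that differ by $2\epsilon\Theta^\top e_j$. Both give $U^+\ge N$, and at least one gives $U^+\ge N+c_2\epsilon^2\|\Theta^\top e_j\|^2$. Since $\sum_j\|\Theta^\top e_j\|^2=N$, these updates together contribute at least
$$c_2\epsilon^2/2-2mc_2\|\ell\|^2/N.$$
No other update changes $U$. For small $c_2$, the terms containing $\|\ell\|^2$ have nonnegative sum. The remaining error is $o(\epsilon^2)$. ∎

Define the stopping times
$$\sigma_0=t_0\wedge\xi\wedge T^*,\qquad\sigma_2=\min\{t:N_2>R_2^2\}\wedge\xi\wedge T^*,\qquad\sigma_1=\min\{t:N_1>1\}\wedge\sigma_2.$$
They satisfy $\sigma_0\le\sigma_1\le\sigma_2$.

On $[\sigma_0,\sigma_1)$, (19) gives $N_1\ge\gamma^2-2^{-n/12}\ge\gamma^2/2$. On $[\sigma_0,\sigma_2)$, (18) and (19) give $\mathcal LN_2\ge\kappa^4\max\{\mathcal LN_1,0\}$. Hence, on $[\sigma_1,\sigma_2)$,
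$$N_2\ge\kappa^4(1-\gamma^2)-2\cdot2^{-n/12}\ge\kappa^4/2.$$

So Lemma 12 applies to $U_k$ throughout $[\sigma_{k-1},\sigma_k)$. Also $U_k(\sigma_k)\le4R_k^2$, because the last jump of $N_k$ is $o(1)$. Optional stopping and (16) give
$$\mathbb E[\sigma_1-\sigma_0]\le Cd\epsilon_1^{-2}\log n=o(dJ),\qquad\mathbb E[\sigma_2-\sigma_1]\le Cd\epsilon_2^{-2}\log J=o(dJ).$$
By Markov's inequality and Lemma 11,
$$\Pr\big(N_2(\sigma_2)>R_2^2\big)=1-o(1).\tag{21}$$

### D.5 Proof of Theorem 5

Let $Y=P_2-(P_+-P_-)/(2\kappa)$. The gradient formulas in D.3 show that, at all times, $\mathcal LY=0$ and
$$\mathcal L\|Y\|^2=\|g_2\|^2+\tfrac12\big(\|g_1\|^2+\|g_2\|^2\big)\ge\mathcal LN_2.$$
Let $\sigma$ be the first time that $\|Y\|>R_2$, capped at $\sigma_2$. Optional stopping gives $\mathbb E\|Y_\sigma\|^2\ge\mathbb EN_2(\sigma)$. By (21), $\|Y_\sigma\|^2+N_2(\sigma)>R_2^2$ with probability $1-o(1)$. Therefore
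$$\mathbb E\|Y_\sigma\|^2\ge R_2^2/3.$$

The steps of $Y$ before $\xi$ are $o(1)$, so $\|Y_\sigma\|\le R_2+1\le J$. Also $\kappa\|Y\|\le\|P\|$. The function $q$ is convex and increasing in the norm, and $Y$ is a martingale. So for every $T\ge T^*$,
$$\mathbb Eq(P(T))\ge\mathbb Eq(\kappa Y_T)\ge\mathbb Eq(\kappa Y_\sigma)\ge\kappa^2R_2^2/6.\tag{22}$$

Recall that the population optimum minimizes every term of $\mathbb E_z\Phi$. The excess in any one term is thus a lower bound on the total excess.

**Late stopping.** At least half of all examples lie outside $Z_S$, and each of them has $\|P^{(z)}\|=\|P\|$. By (22), the expected excess risk for $T\ge T^*$ is at least $\mu\kappa^2R_2^2/(12J^2)$.

**Early stopping.** For $T\le T^*$, we have $\mathbb Es_{11}\le J/2$. By Jensen's inequality, the term $J\zeta(s_{11}/J)$ has expectation at least $J/2$. The expected excess risk is at least $1/(2J)\ge R_2^2/(2J^2)$.

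In both cases, the bound is a constant multiple of
$$R_2^2/J^2=(J\log^2J)^{-1/(1-\alpha)}.$$
Substituting the value of $J$ proves (5).

For stability, condition on $S$ and the coordinate sequence. With probability at least $1/2$, we have $z_i'\notin Z_S$. In that case $Z_{S_i}\ne Z_S$, and the run on $S_i$ keeps all columns $(Z_S,l)$ at zero. Hence $\|w_T-w_T^{(i)}\|\ge\|P(T)\|/J$. Since $\|P\|^2\ge2q(P)$, (22) gives $\mathrm{stab}_2(T)^2\ge\kappa^2R_2^2/(6J^2)$ for all $T\ge T^*$. ∎
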